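# Computing Approximate Mixed Equilibria of Separable Assignment Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *separable assignment game* of Fleischer, Goemans, Mirrokni and Sviridenko, every bin is a selfish player that claims a set of items obeying its own packing constraint. An item pays the claimant that values it most, and ties are split evenly. The distributed caching game is a special case. Mixed equilibria of these games have good social value, but best responses can cycle, and to our knowledge no efficient way of getting close to an equilibrium was known.

Call a mixed profile a *$\gamma$-equilibrium* if every bin expects at least $\gamma$ times the payoff of its best response. Given a deterministic polynomial-time $\beta$-approximation algorithm for packing one bin, we obtain

1. A polynomial-time algorithm that finds a $(\frac79\beta-\epsilon)$-equilibrium, for any number of bins.

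2. A decentralized process in which each bin sees only accurate estimates of its own rewards. After polynomially many rounds it stays at a $\frac79\beta$-equilibrium, up to an additive error of $\epsilon$ times the largest item value.

For generalized assignment and distributed caching the factor is $\frac79-\epsilon$. In the other direction, finding a $0.99$-equilibrium is PPAD-hard, even for caches of unit capacity and two request types. If each bin is present independently with probability $p$, the constants $\frac79$ and $0.99$ become $1-\frac{2p}{9}$ and $1-\frac{p}{100}$. With a smaller constant, the algorithm extends to games in which players also choose the strength of their claims and may withdraw any of them.

## 1 Introduction

A *separable assignment problem* (SAP) has $n$ bins, $m$ items, and a value $f_{ij}$ for placing item $j$ in bin $i$. Each bin $i$ has a family $\mathcal I_i$ of feasible sets of items, closed under taking subsets. The *single-bin subproblem* asks for a set in $\mathcal I_i$ of maximum weight, under given nonnegative weights. Two special cases are of particular interest.

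*Generalized Assignment (GAP):* every $\mathcal I_i$ is a knapsack constraint.

*Distributed Caching (DCP):* bins are caches and items are requests. A cache spends storage on each request type that it serves, and bandwidth on each request. In *uniform CapDC*, all types have the same size and bandwidth is unlimited.

Fleischer, Goemans, Mirrokni and Sviridenko [13] turned a $\beta$-approximation for one bin into a $(1-\frac1e)\beta$-approximation for SAP. The caches in their application belong to independent subscribers, so they also proposed a decentralized mechanism. Each bin claims a feasible set, and each item pays its best claimant.

They proved that every mixed Nash equilibrium of this game attains half of the optimum. Their results on reaching an equilibrium of uniform CapDC were negative: best responses may cycle or need exponentially many steps, and finding a pure equilibrium is PLS-hard. This leaves open whether the bins, or even a central planner, can efficiently find a state that is anywhere near stable.

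**Our Results.** We show that the reduction from many bins to one holds for stability as well as for total value. Assume a deterministic polynomial-time $\beta$-approximation algorithm for the single-bin subproblem.

1. A mixed $(\frac79\beta-\epsilon)$-equilibrium can be found in time polynomial in the input size and $\log\frac1\epsilon$ (Theorem 2.2). The guarantee is multiplicative and holds for every bin, however small its payoff.

2. The bins can reach a $\frac79\beta$-equilibrium on their own, up to a small additive error, from estimates of their own rewards (Theorem 3.1). The strategies actually played have this property, so no averaging over time or correlation between bins is needed.

We complement this by showing that a $0.99$-equilibrium is PPAD-hard to find in uniform CapDC, where $\beta=1$ (Theorem 4.1). Thus a constant factor is achievable, while an approximation scheme is not unless PPAD $\subseteq$ FP.

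The two constants do not match, and we leave the exact threshold open. If bins are present only with probability $p$, as mobile subscribers may be, our bounds show that for $\beta=1$ the unavoidable relative loss is $\Theta(p)$. Our positive results concern mixed equilibria only. The hardness gadget also gives a uniform CapDC game with no pure equilibrium, which answers a question in [13].

The main idea is a structural property of the game. Suppose that each bin discounts its expected reward from an item by the factor
$$h(x)=\frac{4-5x}{4-3x},$$
where $x\le\frac45$ is its own probability of claiming that item. We prove that the discounted rewards form a *monotone* map, however many bins compete for an item. Their equilibrium can therefore be found by convex methods, and the discount costs a bin at most $\frac29$ of its best payoff. A second ingredient lets us use an approximate single-bin algorithm while keeping a separate guarantee for each bin.

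**Previous Work.** The ratio for SAP was improved to $1-e^{-\beta}-\epsilon$ by Calinescu, Chekuri, Pál and Vondrák [5]. Feige and Vondrák [12] went slightly beyond $1-\frac1e$ for GAP. These algorithms ignore incentives.

The game is a valid-utility game in the sense of Vetta [21]. In that class, best-response dynamics can have poor social value [14], while no-regret learning has good average value [3]. No-regret learning, however, guarantees only a coarse correlated equilibrium. Chan, Jiang, Leyton-Brown and Mehta [8] study games whose strategies are described by marginals, as ours are. They compute coarse correlated equilibria and place approximate Nash equilibria in PPAD.

Pure equilibria exist in congestion games with priorities when the strategy spaces are matroids [1]. In a closely related matching model, Kawase and Iwasaki [18] find approximately stable outcomes, with factors that grow with the number of matroid or knapsack constraints. They also give small instances with no stable outcome. Caragiannis, Fanelli, Gravin and Skopalik [6] compute constant-factor pure equilibria in congestion games with linear or bounded-degree polynomial latencies. Their method needs a potential function, which our game lacks. Caching games in which nodes minimize their own access cost are studied in [15].

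Several of our tools are known. Monotone games go back to Rosen [20], and Even-Dar, Mansour and Nadav [10] give a related condition under which learning leads to equilibrium. For a continuum of players, Bayraktar and Zhang [2] prove monotonicity of certain rank-based rewards. Lemma 2.1 can be viewed as a finite-player counterpart, in which the discount becomes necessary.

The ellipsoid method was applied to variational inequalities by Lüthi [19]. It is combined with approximate oracles in [4, 7, 13], and such oracles are used for online learning in [17]. Our hardness proof starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [9].

**The Game.** A *claim* is a pair $e=(i,j)$ with $f_e:=f_{ij}>0$ and $\{j\}\in\mathcal I_i$. Let $E$ be the set of claims, $N=|E|$, and $E_i$ the set of claims of bin $i$. We regard $\mathcal I_i$ as a family of subsets of $E_i$, and we ignore bins that have no claims. All data are rational. We scale the values so that the largest is $1$, and write $f_{\min}$ for the smallest. For a vector $c$ and a set $T$, put $c(T)=\sum_{e\in T}c_e$.

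Each item ranks its claims, possibly with ties. We require only that $f_e\ge f_{e'}$ whenever $e$ is ranked at least as high as $e'$. The game of [13] ranks claims by value. Items of fixed value with arbitrary preferences over the bins are also allowed.

Bin $i$ chooses a set in $\mathcal I_i$. It is *present* with probability $p\in(0,1]$, independently of everything else, and only present bins make their claims. The game of [13] has $p=1$. If $k$ claims tie for the highest rank among those made on an item, each such claim $e$ earns $f_e/k$. We always condition a bin's payoff on its being present.

Let $P_i$ be the convex hull of the incidence vectors of $\mathcal I_i$. A mixed strategy of bin $i$ has a vector of marginals $x_i\in P_i$. Given the marginals $x=(x_e)_{e\in E}$, the expected reward for making claim $e$ is
$$r_e(x)=f_e\;\mathbf E_{\prec}\prod_{e'\prec e}(1-px_{e'}).\tag{1.1}$$
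Here $\prec$ lists the claims on the item of $e$ from highest rank to lowest, breaking ties uniformly at random. The payoff of bin $i$ and the payoff of its best response are
$$v_i(x)=\sum_{e\in E_i}r_e(x)\,x_e,\qquad b_i(x)=\max_{T\in\mathcal I_i}\sum_{e\in T}r_e(x).\tag{1.2}$$
The profile is a *$\gamma$-equilibrium* if $v_i(x)\ge\gamma\, b_i(x)$ for every $i$.

## 2 A Polynomial-Time Algorithm

We formulate a variational inequality for the discounted rewards and prove that it is monotone. We then show that its solution is an approximate equilibrium, and finally we solve it. Throughout, norms are Euclidean, $0<\epsilon\le 1$, and
$$\gamma_0=\Big(1-\frac{2p}{9}\Big)\beta .$$

### 2.1 Separable Assignment Games

**Formulation.** Put $u(x)=\frac{2x}{4-3x}$, so that $h=1-u$. On $[0,\frac45]$ the function $h$ decreases from $1$ to $0$. Let
$$B_i=\{z\in[0,1]^{E_i}: pz_e\le\tfrac45\text{ for all }e\},\qquad B=\prod_iB_i .$$
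For $x\in B$, the *discounted rewards* are
$$\Phi_e(x)=r_e(x)\,h(px_e).$$

THEOREM 2.1. *For all $x,y\in B$ we have $\langle\Phi(x)-\Phi(y),\,x-y\rangle\le0$.*

*Proof.* Substituting $px$ for $x$ reduces the statement to $p=1$. By integration along the segment from $y$ to $x$, it suffices to show $\sum_e d_e\,\partial_d\Phi_e\le0$ at every point of $B$ and for every direction $d$.

This sum splits over items, and by (1.1) the part for one item is an average over linear orders. So fix an item and an order, and number its claims $1,\dots,k$. Then $f_1\ge\dots\ge f_k\ge f_{k+1}:=0$. With $\varphi_s=h(x_s)\prod_{l<s}(1-x_l)$, the quantity to bound is
$$\sum_{s=1}^k f_s\,d_s\,\partial_d\varphi_s=\sum_{t=1}^k(f_t-f_{t+1})\sum_{s=1}^t d_s\,\partial_d\varphi_s .$$
Every inner sum is nonpositive by Lemma 2.1 below. ∎

LEMMA 2.1. *For $x\in[0,\frac45]^t$ and $d\in\mathbb R^t$ we have $\sum_{s=1}^td_s\,\partial_d\varphi_s\le0$.*

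*Proof.* Define
$$a_s=\prod_{l<s}(1-x_l),\qquad D_s=\sum_{l<s}\frac{d_l}{1-x_l},\qquad Q_s=\tfrac12a_sD_s^2 .$$
We prove that $-d_s\,\partial_d\varphi_s\ge Q_{s+1}-Q_s$. Summing over $s$ then gives the lemma, because $Q_1=0$ and $Q_{t+1}\ge0$.

Fix $s$, and write $x,d,a,D$ for $x_s,d_s,a_s,D_s$. The directional derivative of $a_s$ is $-aD$. Hence
$$-d_s\,\partial_d\varphi_s=a\big[(1-u(x))\,Dd+u'(x)\,d^2\big].$$
Also,
$$Q_{s+1}-Q_s=\frac a2\Big[(1-x)\Big(D+\frac d{1-x}\Big)^2-D^2\Big]=a\Big[-\frac x2D^2+Dd+\frac{d^2}{2(1-x)}\Big].$$
Subtract the second expression from the first and divide by $a>0$. Since $u'(x)=8/(4-3x)^2$, the result is
$$\frac x2D^2-u(x)\,Dd+\Big(u'(x)-\frac1{2(1-x)}\Big)d^2
=\frac x2\Big(D-\frac{2d}{4-3x}\Big)^2+\frac{x(4-5x)}{2(1-x)(4-3x)^2}\,d^2 .$$
Both terms are nonnegative for $0\le x\le\frac45$. ∎

For a parameter $0<\mu\le1$, let $\Psi(x)=\Phi(x)-\mu x$. By Theorem 2.1, for all $x,y\in B$,
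$$\langle\Psi(x)-\Psi(y),\,x-y\rangle\le-\mu\|x-y\|^2.\tag{2.1}$$
Every coordinate of $\Psi$ lies in $[-1,1]$. Since $|h'|\le\frac{25}{8}$ on $[0,\frac45]$, every entry of its Jacobian has absolute value at most $5$. So on $B$ the map $\Psi$ is $L$-Lipschitz and $\|\Psi\|\le L$, where $L=5N$.

Call a set $K=\prod_iK_i$ *admissible* if $K_i=C_i\cap B_i$, where $C_i$ is closed and convex, contains the unit vectors, and satisfies
$$\beta P_i\subseteq C_i\subseteq P_i .$$
We look for a point $x^*\in K$ with
$$\langle\Psi(x^*),\,z-x^*\rangle\le0\qquad\text{for all }z\in K.\tag{2.2}$$
Such a point exists for every continuous map on a nonempty compact convex set [11]. By (2.1) it is unique.

**From a Solution to an Equilibrium.** Any admissible set will do for our purpose. This freedom is what allows an approximate single-bin algorithm.

LEMMA 2.2. *Let $K$ be admissible and let $x^*$ solve (2.2). If $y\in K$ and $\|y-x^*\|\le\mu$, then $v_i(y)\ge\gamma_0\,b_i(y)-4N^2\mu$ for every bin $i$.*

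*Proof.* We first work at $x=x^*$, and abbreviate $r_e=r_e(x)$ and $u_e=u(px_e)$. Fix a bin $i$ and a set $T\in\mathcal I_i$. Let $T'=\{e\in T:px_e<\frac45\}$ and $z=\beta\mathbf 1_{T'}\in C_i$.

For small $\theta>0$, the point $x_i+\theta(z-x_i)$ lies in both $C_i$ and $B_i$. Apply (2.2) to this change in the coordinates of bin $i$ alone. Since $\Phi_e(x)=0$ on $T\setminus T'$, we get
$$\beta\sum_{e\in T}r_e(1-u_e)\le\sum_{e\in E_i}r_e(1-u_e)x_e+\mu N .$$
Rearranging, and using $\beta\le1$,
$$v_i(x)+\mu N\ \ge\ \beta\sum_{e\in T}r_e(1-u_e)+\sum_{e\in E_i}r_eu_ex_e\ \ge\ \beta\sum_{e\in T}r_e\big(1-(1-x_e)u_e\big).$$
For $t\in[0,1]$,
$$(1-t)\,u(pt)\le p\,\frac{2t(1-t)}{4-3t}\le\frac{2p}9,$$
where the last inequality is equivalent to $(3t-2)^2\ge0$. Hence $v_i(x^*)\ge\gamma_0\,b_i(x^*)-\mu N$.

Moving from $x^*$ to $y$ changes each $r_e$ by at most $\sqrt N\mu$. So $b_i$ changes by at most $N^2\mu$, and $v_i$ by at most $2N^2\mu$. ∎

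**Using the Single-Bin Algorithm.** We cannot separate over $P_i$, or over $\beta P_i$. Instead, each bin answers separation queries so that its answers never contradict one another. The set $K_i$ is then defined by the answers given.

LEMMA 2.3. *Each bin has a procedure that receives a sequence of rational points $y\in\mathbb Q^{E_i}$. For each point, it either accepts $y$ and returns a mixed strategy with marginals $y$, or returns a linear inequality that $y$ violates.*

*For every run, finite or infinite, there is an admissible set $K$ such that each $K_i$ contains all points accepted by bin $i$ and satisfies all inequalities returned by bin $i$. A query takes time polynomial in the input size and the total length of the queries so far.*

*Proof.* Let $A(c)\in\mathcal I_i$ be the output of the single-bin algorithm for weights $c\ge0$. The bin keeps a list $\mathcal L\subseteq\mathcal I_i$, initially the singletons, and a list $\mathcal H$ of inequalities, initially empty.

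If $y$ violates an inequality of $B_i$ or of $\mathcal H$, the bin returns that inequality. Otherwise it finds one of the following two objects.

(a) Numbers $\lambda_T\ge0$, on at most $|E_i|$ feasible sets, with $\sum_T\lambda_T\le1$ and $y\le\sum_T\lambda_T\mathbf 1_T$.

(b) A vector $c\ge0$ with $\langle c,y\rangle>1$ and $c(T)\le1$ for all $T\in\mathcal L\cup\{A(c)\}$.

In case (a), it adds the sets to $\mathcal L$ and accepts. To obtain marginals exactly $y$, it gives the remaining probability to the empty set and deletes each claim from sets of the appropriate total probability. This splits at most one set per claim. In case (b), it adds the inequality $\langle c,z\rangle\le1$ to $\mathcal H$ and returns it.

To find (a) or (b), we use the method of Carr and Vempala [7]. Let $q$ be a common denominator of the entries of $y$, and let $\xi=1/(q\,|E_i|!)$. Run the ellipsoid algorithm for nonemptiness of a rational polyhedron [16, Theorem 6.4.1] on
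$$c\ge0,\qquad\langle c,y\rangle\ge1+\xi,\qquad c(T)\le1\quad(T\in\mathcal I_i).$$
At a point $c$, test the first two constraints, the sets in $\mathcal L$, and the set $A(c)$. A point that passes all tests gives (b).

Suppose that no point passes. Then the algorithm declares the polyhedron empty after polynomially many tests. Let $\mathcal L'\supseteq\mathcal L$ contain all sets tested. The same run is valid for the system restricted to $\mathcal L'$, so
$$\max\{\langle c,y\rangle: c\ge0,\ c(T)\le1\text{ for }T\in\mathcal L'\}<1+\xi .$$
By Cramer's rule this maximum has denominator at most $q\,|E_i|!$, so it is at most $1$. A basic optimal solution of the dual program gives (a).

Now let $C_i$ be the set of points of $P_i$ that satisfy every inequality ever added to $\mathcal H$. It contains the unit vectors, because $\mathcal L$ contains the singletons. It contains $\beta P_i$, because $\beta c(T)\le c(A(c))\le1$ for every $T\in\mathcal I_i$ and every recorded $c$. So $K=\prod_i(C_i\cap B_i)$ is admissible, and all returned inequalities are valid for it.

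Finally, an accepted point $y$ lies in $P_i\cap B_i$, and it was checked against the earlier inequalities of $\mathcal H$. A later inequality is satisfied by all sets in the decomposition of $y$, since these are in $\mathcal L$ by then. Thus $\langle c,y\rangle\le\sum_T\lambda_Tc(T)\le1$, and $y\in K_i$. ∎

**Solving the Inequality.** The next lemma is a form of the ellipsoid method for variational inequalities (compare [19]). We include a proof because we need the output to be an accepted point.

LEMMA 2.4. *Let $K$ be a closed convex set with $[0,\frac1{2d}]^d\subseteq K\subseteq[0,1]^d$, given by a separation oracle. Let $\Psi$ be a map on $K$ that can be evaluated exactly in polynomial time, is $L$-Lipschitz, has norm at most $L$, and satisfies (2.1). Let $0<\mu,\delta\le1\le L$. Then a point accepted by the oracle, within distance $\delta$ of the solution $x^*$ of (2.2), can be found in oracle time polynomial in $d$ and $\log\frac L{\mu\delta}$.*

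*Proof.* By (2.1) and (2.2), every $y\in K$ satisfies
$$\langle\Psi(y),\,x^*-y\rangle\ge\mu\|y-x^*\|^2.\tag{2.3}$$
Put $\sigma=\mu\delta^2/(3dL)$ and $\rho=\mu\sigma^2/L$. Run the central-cut ellipsoid method [16, Theorem 3.2.1] until the volume is below $(\rho/2d^2)^d$.

At a rejected center, cut with the oracle's inequality. At an accepted center $y$, keep the halfspace $\langle\Psi(y),z-y\rangle\ge0$. If $\Psi(y)=0$, then $y=x^*$ and we stop. Let $Y$ be the set of accepted centers.

Suppose that no point of $Y$ is within distance $\sigma$ of $x^*$. By (2.3), every point of $K$ within distance $\rho$ of $x^*$ then survives all cuts. These points include $x^*+\frac\rho d(K-x^*)$, whose volume is at least $(\rho/2d^2)^d$. This is a contradiction, so some $y^\circ\in Y$ has $\|y^\circ-x^*\|\le\sigma$.

Return a point $y\in Y$ that minimizes
$$g(y)=\max_{y'\in Y}\langle\Psi(y),\,y'-y\rangle .$$
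For $y'\in Y$, we have
$$\langle\Psi(y^\circ),y'-y^\circ\rangle\le\langle\Psi(x^*),y'-x^*\rangle+L\sigma\sqrt d+L\sigma\le2dL\sigma .$$
Thus $g(y)\le g(y^\circ)\le2dL\sigma$. By (2.3),
$$\mu\|y-x^*\|^2\le\langle\Psi(y),y^\circ-y\rangle+L\sigma\le3dL\sigma=\mu\delta^2 .\qquad∎$$

We can now prove the main result.

THEOREM 2.2. *Given a deterministic polynomial-time $\beta$-approximation algorithm for the single-bin subproblem, a mixed $\big((1-\frac{2p}9)\beta-\epsilon\big)$-equilibrium can be computed in time polynomial in the input size and $\log\frac1\epsilon$. For $p=1$ the factor is $\frac79\beta-\epsilon$.*

*Proof.* Set $\mu=\delta=\epsilon f_{\min}5^{-N}/(4N^2)$. Run the algorithm of Lemma 2.4 in dimension $N$. Answer its queries bin by bin with Lemma 2.3, and accept a point when every bin accepts its part.

All answers are correct for one admissible set $K$, and every admissible set contains $[0,\frac1{2N}]^N$. The run is therefore a valid run on $K$. It returns mixed strategies whose marginals $y$ satisfy the hypothesis of Lemma 2.2.

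Since $y\in B$, formula (1.1) gives $b_i(y)\ge f_{\min}5^{-N}$ for every bin. So the additive error $4N^2\mu$ is at most $\epsilon\,b_i(y)$. ∎

The single-bin subproblem has an approximation scheme for GAP, and for DCP with both storage and bandwidth limits [13]. This gives the following.

THEOREM 2.3. *For every fixed $\epsilon>0$, a mixed $(\frac79-\epsilon)$-equilibrium of the GAP game or the distributed caching game can be computed in polynomial time.*

For $p=1$, the price-of-anarchy argument of [13] carries over to these profiles. A claim $(i,j)$ earns $f_{ij}$ unless another claim of at least that value is made. So its expected reward is at least $f_{ij}$ minus the expected payout of item $j$. Summing over an optimal assignment gives $\sum_ib_i\ge\mathrm{OPT}-\sum_iv_i$. Hence a $\gamma$-equilibrium has social value at least $\frac{\gamma}{1+\gamma}\mathrm{OPT}$.

### 2.2 An Extension to Claims of Varying Strength

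In a *graded* game, a player may own several claims on one item, all of different ranks. The claims are listed explicitly, and a feasible set contains at most one claim per item. As before, feasible families are closed under taking subsets, and values respect the ranks. We take $p=1$.

Competitive facility location is an example. Each firm opens some of its candidate sites, and each customer pays a fixed amount to the nearest firm willing to serve it. A firm has one claim per customer and distance.

Another example is the Colonel Blotto game with any number of players and integer budgets given in unary, where a battlefield without troops pays nobody. A claim is a positive number of troops on a battlefield. The single-player subproblem is solved exactly by dynamic programming.

THEOREM 2.4. *Given a deterministic polynomial-time $\beta$-approximation algorithm for finding a feasible set of claims of maximum weight, a mixed $\big(\frac{7\beta}{9+7\beta}-\epsilon\big)$-equilibrium of a graded game can be computed in polynomial time.*

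*Proof.* Define $r_e$, $v_i$ and $b_i$ by (1.1) and (1.2), as if all claims were made independently. The proof of Theorem 2.2 uses only these formulas, and not that a player has a single claim per item. So it yields distributions with marginals $x$ such that $v_i(x)\ge\gamma\, b_i(x)$, where $\gamma=\frac79\beta-\epsilon$. We may assume $\gamma>0$.

For $e\in E_i$, let $w_e=\prod(1-x_{e'})$, with the product over the higher claims $e'$ of player $i$ on the same item. The player samples a set with marginals $x_i$, and keeps each claim $e$ in it with probability $w_e$. Its claim on any one item is then distributed as the highest of its independent claims would be. Hence its true payoff is $v_i(x)$.

Let $\bar r_e$ be the true expected reward of $e$ against the other players, so that $r_e=w_e\bar r_e$. With probability $1-w_e$, player $i$ makes a higher claim on the item of $e$, and that claim has expected reward at least $\bar r_e$. So $\bar r_e-r_e$ is at most the player's current expected payoff from this item.

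A feasible set has at most one claim per item. Every deviation therefore earns at most $b_i(x)+v_i(x)\le(1+\frac1\gamma)\,v_i(x)$. Finally, $\frac\gamma{1+\gamma}\ge\frac{7\beta}{9+7\beta}-\epsilon$. ∎

## 3 A Decentralized Algorithm

We return to separable assignment games. The algorithm of Section 2 needs a coordinator, and we now remove it at the cost of an additive error.

A bin knows its own constraint, the common scale of the values, and the numbers $N$, $p$ and $\epsilon$. In each round it receives an estimate of the expected reward of each of its own claims. It learns nothing else about the other bins. Put
$$\mu=\frac\epsilon{4N^2},\qquad \eta=\frac\mu{L^2},\qquad \kappa=\frac{\mu^2}{2L^2},\qquad \zeta=\frac{\mu\kappa}{4N}.$$

**Algorithm for bin $i$.**

1. Start with the empty strategy, $x_i^0=0$.

2. In round $t=0,1,2,\dots$:

   (a) Play a mixed strategy with marginals $x_i^t$. For each $e\in E_i$, obtain an estimate $\hat r_e\in[0,1]$ with $|\hat r_e-r_e(x^t)|\le\zeta$.

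   (b) Compute $w_e=x_e^t+\eta\,\big(\hat r_e\,h(px^t_e)-\mu x_e^t\big)$.

   (c) Let $x_i^{t+1}$ be an accepted point within distance $\zeta$ of the projection of $w$ onto $K_i$.

Step (c) applies Lemma 2.4 to the map $z\mapsto w-z$, for which the solution of (2.2) is the projection. The bin answers the queries by Lemma 2.3 and keeps its two lists from round to round.

The estimates in step (a) can come from repeated play. Suppose that after each play a bin is told what each of its claims would have earned. By Hoeffding's inequality, $O(\zeta^{-2}\log(N/\theta))$ plays make all estimates of a round accurate with probability $1-\theta$.

THEOREM 3.1. *Suppose that all bins run this algorithm, using deterministic polynomial-time $\beta$-approximation algorithms for their subproblems. There is $t_0=O(N^6\epsilon^{-2}\log\frac{2N}\epsilon)$ such that*
$$v_i(x^t)\ge\Big(1-\frac{2p}9\Big)\beta\,b_i(x^t)-\epsilon$$
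*for every bin $i$ and every round $t\ge t_0$. If the estimates have polynomial length, round $t$ takes time polynomial in the input size, $\frac1\epsilon$ and $t$.*

*Proof.* Let $K$ be the admissible set that Lemma 2.3 associates with the whole run, and let $x^*$ solve (2.2). Let $\Pi$ be the projection onto $K$, which acts separately on each bin. By (2.2), the map $G(x)=\Pi(x+\eta\Psi(x))$ fixes $x^*$.

Projection does not increase distances. So (2.1) and the Lipschitz bound give
$$\|G(x)-x^*\|^2\le(1-2\eta\mu+\eta^2L^2)\,\|x-x^*\|^2\le(1-\kappa)^2\,\|x-x^*\|^2 .$$
The errors in steps (a) and (c) give $\|x^{t+1}-G(x^t)\|\le2N\zeta$. Therefore
$$\|x^t-x^*\|\le(1-\kappa)^t\sqrt N+\frac{2N\zeta}\kappa .$$
This is at most $\mu$ once $t\ge\frac1\kappa\ln\frac{2N}\mu$, and Lemma 2.2 applies. The running time follows from Lemmas 2.3 and 2.4. ∎

## 4 A Hardness Result

We show that a loss of order $p$ cannot be avoided, even when the single-bin subproblem is trivial.

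An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ so that all gates are satisfied. There are two kinds of gate.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete [9]. We may assume that each node is an input of at most one gate. Otherwise we distribute its value through a tree of PURIFY gates. The tree copies the values $0$ and $1$, so a solution of the new instance restricts to a solution of the old one.

We build a uniform CapDC game with unit capacities and two request types, called *wire* and *private*. A cache can thus claim any set of wire requests or any set of private requests, but cannot mix them.

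A wire request $j$ has value $1.01$ for one cache, its *writer*, and value $1$ for at most one other cache, its *reader*. It has no value for any other cache. Let $s_j$ be the probability that the writer's chosen set contains $j$.

A *threshold cache* with parameter $\tau\in(0,1)$ reads a set $I$ of wires and writes a set $O$ of wires. Put $M=1.01|O|+|I|$. The cache also has one private request, of value $M-p\tau$, which is worthless to the other caches.

LEMMA 4.1. *Consider a threshold cache in a $(1-\frac p{100})$-equilibrium. Let $s=\sum_{j\in I}s_j$ and $0<g\le1$. For all $j,j'\in O$:*

*(i) if $s\le\tau-g$, then $s_j\ge1-\frac M{100g}$;*

*(ii) if $s\ge\tau+g$, then $s_j\le\frac M{100g}$;*

*(iii) $|s_j-s_{j'}|\le\frac M{100}$.*

*Proof.* Claiming all of its wires earns the cache $M-ps$, and claiming its private request earns $M-p\tau$. Its best payoff is the larger of the two, and is at most $M$.

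Let $q$ be the probability that it chooses a nonempty set of wires, so that $s_j\le q$ for $j\in O$. Its payoff is at most
$$q(M-ps)+(1-q)(M-p\tau)-\sum_{j\in O}(q-s_j).$$
The equilibrium condition therefore gives
$$qp\,(s-\tau)^++(1-q)\,p\,(\tau-s)^++\sum_{j\in O}(q-s_j)\le\frac{pM}{100}.$$
In case (i), the left side is at least $pg(1-q)+(q-s_j)\ge pg(1-s_j)$. In case (ii), it is at least $pgq\ge pg\,s_j$. In all cases $0\le q-s_j\le\frac M{100}$, which gives (iii). ∎

THEOREM 4.1. *For every fixed rational $p\in(0,1]$, finding a mixed $(1-\frac p{100})$-equilibrium of the uniform CapDC game is PPAD-hard. This holds with two request types, unit capacities, no ties between positive values of a request, and at most two caches interested in any request.*

*Proof.* Create a wire for each node. Interpret wire $j$ as $0$ if $s_j\le\frac16$, as $1$ if $s_j\ge\frac56$, and as $\bot$ otherwise.

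A NOR gate becomes one threshold cache with $\tau=\frac7{12}$ and $M=3.01$. If both inputs are $0$, then $s\le\tau-\frac14$. If some input is $1$, then $s\ge\tau+\frac14$. With $g=\frac14$ we have $\frac M{100g}<\frac16$, so the output is correct.

A PURIFY gate becomes three threshold caches and two new wires $j$ and $j'$.

- The first cache reads the input, writes $j$ and $j'$, and has $\tau=\frac12$. Here $M=3.02$.
- The second reads $j$, writes the first output, and has $\tau=\frac13$. Here $M=2.01$.
- The third reads $j'$, writes the second output, and has $\tau=\frac23$. Here $M=2.01$.

Apply Lemma 4.1 with $g=\frac13$ to the first cache, so that $\frac M{100g}<0.1$. Apply it with $g=\frac18$ to the other two, so that $\frac M{100g}<\frac16$.

If the input is $0$, then $s_j,s_{j'}>0.9>\frac23+\frac18$, and both outputs are $0$. If the input is $1$, then $s_j,s_{j'}<0.1<\frac13-\frac18$, and both outputs are $1$.

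Finally, suppose that both outputs are $\bot$. Then $s_j<\frac13+\frac18$ and $s_{j'}>\frac23-\frac18$, so $s_{j'}-s_j>\frac1{12}$. This contradicts (iii) for the first cache.

Every $(1-\frac p{100})$-equilibrium thus yields a solution of the Pure-Circuit instance. ∎

The same gadget shows that pure equilibria need not exist in uniform CapDC. Take $p=1$ and three threshold caches with $\tau=\frac12$, arranged in a cycle so that each reads the wire written by the previous one. In a pure profile, every $s_j$ is $0$ or $1$. In an equilibrium, Lemma 4.1 forces consecutive wires to differ, which is impossible on an odd cycle.
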